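# Learning under Equilibrium Drift: Prequential Reproducibility and the Arrow of Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Zaichyk (2025) bounded the gap between a learner's realized loss and its one-step-ahead risk by $T^{-1/2}$ plus the average Fisher–Rao speed of the data law. In the matching lower bound, the learner knows each move in advance. We ask how large the gap can be when exogenous motion must be inferred from the data. Let that motion be driven by a stationary hidden Markov chain, for example a lazy one, with root-mean-square Fisher–Rao step $\delta$ and entropy production $\Sigma$ per step. Let the learner's actions add motion at rate $\kappa$. We prove that the worst expected gap, over all learners and all losses in $[0,1]$, has order
$$T^{-1/2}+\kappa+\delta\sqrt{\Sigma}+\delta^{3/2}.$$
Feedback and irreversibility thus cost linearly in the speed, while drift in detailed balance costs only its three-halves power. The bound has no dependence on dimension, mixing time or the stability of the learner. More generally, we determine the rate up to constants for every bounded distribution of step lengths. Under reversible drift with a $p$-th moment budget, the sharp exponent is $\min\{3p/(p+2),3/2\}$.

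## 1 Introduction

An online learner is commonly scored on each observation before training on it (Dawid, 1984). If the population moves, this score is slightly out of date. The predictor is tested under today's law and then used under tomorrow's.

### 1.1 Motivation

Zaichyk (2025) formalizes this discrepancy as the *prequential reproducibility gap*
$$\Delta_T^{\rm rep}=\Big|\frac1T\sum_{t=1}^T\ell(f_t,Z_t)-\frac1T\sum_{t=1}^TR(\theta_{t+1},f_t)\Big|,\qquad Z_t\sim p_{\theta_t},$$
where $R$ is population risk. That paper proves $\mathbb E\Delta_T^{\rm rep}\lesssim T^{-1/2}+C_T/T$, up to a second-order remainder. The budget $C_T$ adds exogenous and policy-induced Fisher–Rao motion in the same units.

The bound is attained by a learner that pushes the environment back and forth and aligns its predictor with each push. A learner always knows its own next action. It learns about exogenous motion only through one noisy sample per step. This suggests our question: *how much of the drift budget can a learner turn into evaluation error when it has to discover the drift?*

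A steady rotation can be anticipated and costs the full budget. Martingale increments cannot be anticipated at all. A nonconstant stationary environment, however, is not a martingale. It reverts, and a learner that locates it can predict the reversion. In a large state space, moreover, visible coordinates might encode the future of invisible ones. A general answer has to account for every such mechanism.

### 1.2 Conceptual View

The following heuristic identifies the scale. A reversible chain with step $\delta$ travels at most about $\delta\sqrt n$ in $n$ steps, and $n$ samples resolve a displacement of about $n^{-1/2}$. Motion therefore becomes visible only after $n\approx1/\delta$ steps. On that time scale the mean velocity is at most $\delta\sqrt n/n=\delta^{3/2}$. An irreversible chain can also carry a steady current, with velocity up to $\delta\sqrt\Sigma$.

For steps of varying length, the resolution must be optimized.

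**Definition 1 (Effective drift rate).** For an integrable step length $D\ge0$ and $\Sigma\in[0,1]$, set
$$\psi(x)=\mathbb E\min\{D,D^2/x\},\qquad \Psi(D,\Sigma)=\inf_{0<x\le1}\big\{x^3+x\Sigma+\psi(x)\big\}.$$

Steps above the resolution $x$ are charged their length, and smaller steps are charged quadratically. Letting $x\to0$ gives $\Psi\le\mathbb ED$, so $\Psi$ never exceeds the path-length rate.

### 1.3 Relation to Prior Frameworks

*Learning under drift* is usually analyzed through discrepancies between successive laws (Barve and Long, 1997; Mohri and Muñoz Medina, 2012). Brock and Nagler (2026) obtain second-order drift terms for the excess risk of weighted risk minimizers by using curvature at the optimum. We study evaluation error for arbitrary learners, where that curvature is unavailable. The best bound we know for this problem is the linear one of Zaichyk (2025).

*Stochastic thermodynamics* contains the closest ideas. If risk is read as energy, then $R(\theta_{t+1},f_t)-R(\theta_t,f_t)$ is the work step of Still et al. (2012). Uncertainty relations bound currents by entropy production together with an information flow (Tanogami et al., 2023), and that flow is at most the transfer entropy rate $\mathcal I$ (Hartich et al., 2016). These results suggest a bias bound $\delta\sqrt{\Sigma+\mathcal I}$, which has the right order in a scalar linear–Gaussian model.

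However, $\mathcal I$ is not controlled by Fisher–Rao speed. For $d$ slowly reverting Gaussian coordinates it has order $\delta\sqrt d$. At $\Sigma=0$ the suggested bound is then $\delta^{3/2}d^{1/4}$, which is no better than $\delta$ once $d\approx\delta^{-2}$. Our theorem replaces $\mathcal I$ by $\delta$ in every dimension, including infinite dimension.

*Markov chain methods* supply the tools. Lemma 2 adapts the forward–backward martingale proof of Markov type 2 (Lyons and Zheng, 1988; Ball, 1992; Naor et al., 2006). Freezing the last part of a path, and trading the error against smoothing, is the device used by Fournier and Printems (2010) to prove absolute continuity. We apply it to the response of a learner. Bounding a current by entropy production through Cauchy–Schwarz is standard in the thermodynamic literature.

### 1.4 Contributions and Significance

1. We prove $\mathbb E\Delta_T^{\rm rep}\lesssim T^{-1/2}+\kappa+\Psi(D,\Sigma)$ for every learner. Without feedback, this holds for every dominated statistical family (Theorem 1).
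2. We prove a matching lower bound for every step law on $[0,1]$ and all $\Sigma$, $\kappa$ and $T$, in one fixed two-dimensional family (Theorem 2).
3. We obtain the sharp exponent under each moment budget. The path-length rate is the endpoint $p=1$ (Corollary 1).

Section 2 states two Markov chain estimates, and Section 3 defines the learning model. Section 4 bounds what a learner can anticipate. Section 5 gives the main results, and Section 6 discusses their scope. Deferred proofs are in Appendix A.

## 2 Preliminaries and Lemmas

### 2.1 Time reversal and entropy production

Let $(S_t)_{t\in\mathbb Z}$ be a stationary Markov chain on a standard Borel space. Write $\nu$ for its marginal law, $P$ for its kernel and $P^*$ for the reversed kernel. Let $\mu$ and $\mu^*$ be the laws of $(S_0,S_1)$ and $(S_1,S_0)$. The entropy production per step, capped at one, is
$$\Sigma=\min\{1,D_{\rm KL}(\mu\Vert\mu^*)\}.$$
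It vanishes exactly when the chain is reversible.

Put $m=(\mu+\mu^*)/2$ and write $\mu=(1+\beta)m$. Then $\beta$ is antisymmetric and $|\beta|\le1$. Since $D_{\rm KL}(\mu\Vert\mu^*)=\int\beta\log\frac{1+\beta}{1-\beta}\,dm$, we have
$$\int\beta^2\,dm\le\Sigma.\tag{1}$$

Functions of the state take values in a real separable Hilbert space $(\mathbb H,|\cdot|)$, and $\|\cdot\|_2$ is the $L^2$ norm. The Dirichlet form is
$$\mathcal E(g,h)=\tfrac12\int\langle g(s')-g(s),h(s')-h(s)\rangle\,dm.$$
We write $\mathcal E(g)=\mathcal E(g,g)$, so that $\mathcal E(g)=\langle g,(I-P)g\rangle_\nu\le2\|g\|_2^2$. The signed measure $\beta m$ has zero marginals, which gives
$$\langle g,(I-P)h\rangle_\nu=\mathcal E(g,h)+\int\beta\,\langle g(s')-g(s),h(s')\rangle\,dm.\tag{2}$$

**Assumption 1 (No alternation).** For a fixed $q\in(0,1/2]$, $\|P-qI\|_{L^2(\nu)\to L^2(\nu)}\le1-q$.

This holds whenever the chain stays put with probability at least $q$. For a reversible chain it says that the spectrum lies in $[2q-1,1]$. It therefore holds with $q=1/2$ for any reversible continuous-time Markov process sampled at equal intervals. It does not require mixing or ergodicity. Constants in $\lesssim$ and $\asymp$ depend only on $q$.

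### 2.2 Smoothing and displacement

**Lemma 1 (Smoothing).** Under Assumption 1, for bounded $g$ and $k\ge1$,
$$\mathcal E(P^kg)\le\frac{\|g\|_2^2}{2qk}+\|g\|_2\|g\|_\infty\sqrt{\frac{\Sigma}{qk}}.$$
The same bound holds for $P^*$.

*Proof.* Squaring Assumption 1 gives $2q\,\mathcal E(g)\le\|g\|_2^2-\|Pg\|_2^2$. The assumption passes to the adjoint. Telescoping yields
$$\sum_{j\ge0}\mathcal E(P^jg)\le\frac{\|g\|_2^2}{2q},\qquad\sum_{j\ge0}\mathcal E(P^{*j}g)\le\frac{\|g\|_2^2}{2q}.\tag{3}$$
Let $h=P^kg$. Because $I-P$ commutes with $P$, each $0\le j\le k$ satisfies
$$\mathcal E(h)=\langle P^{*j}h,(I-P)P^{k-j}g\rangle_\nu\le\sqrt{\mathcal E(P^{*j}h)}\Big(\sqrt{\mathcal E(P^{k-j}g)}+\sqrt{2\Sigma}\,\|g\|_\infty\Big),$$
by (1) and (2). Average over $j$, then use Cauchy–Schwarz, (3) and $\|h\|_2\le\|g\|_2$. The reversed chain has the same $\mathcal E$, $\Sigma$ and $q$. ∎

Fix a measurable map $\xi$ from states to $\mathbb H$. Put $D=|\xi(S_1)-\xi(S_0)|$ and assume $\mathbb ED<\infty$.

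**Lemma 2 (Displacement).** Let $X_j=|\xi(S_j)-\xi(S_0)|$. For $x>0$ and $1\le k\le x^{-2}$,
$$\mathbb E\min\Big\{1,\sum_{j=1}^kX_j^2\Big\}\le10\,k^{3/2}\big(\psi(x)+x\Sigma\big).$$

The proof is in Appendix A.1.

## 3 Problem Setup

Let $\{p_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb H$, be densities for a common $\sigma$-finite measure on a standard Borel space. Let $\ell(f,z)\in[0,1]$ and $R(\theta,f)=\mathbb E_{p_\theta}\ell(f,Z)$. All maps are assumed measurable.

**Assumption 2 (Normalized coordinates).** For all $\theta,\theta'\in\Theta$ and all $f$:

1. $2\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L^2}\le|\theta-\theta'|$.
2. There is $G(\theta,f)\in\mathbb H$, of norm at most one and 1-Lipschitz in $\theta$, such that
$$|R(\theta',f)-R(\theta,f)-\langle G(\theta,f),\theta'-\theta\rangle|\le|\theta'-\theta|^2.$$

Part 1 implies $|R(\theta',f)-R(\theta,f)|\le|\theta'-\theta|/2$.

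**Example 1 (Arbitrary families).** Every dominated family satisfies Assumption 2 in the coordinate $\theta=2\sqrt p\in L^2$, with $R=\frac14\int\ell\,\theta^2$ and $G=\frac12\ell(f,\cdot)\theta$. Arc length in this coordinate is Fisher–Rao length. Hence $|\theta-\theta'|$ is at most the Fisher–Rao distance.

**Example 2 (Gaussian location).** The family $\mathcal N(\theta,I_d)$ satisfies Assumption 2 on $\Theta=\mathbb R^d$ for every $d$, with $G=\nabla_\theta R$. Indeed, the first two derivatives of $R$ in a unit direction are the covariances of the loss with $\zeta$ and $\zeta^2$, for a standard normal $\zeta$. Here $|\theta-\theta'|$ equals the Fisher–Rao distance.

**Dynamics.** The learner has a random seed $W$ independent of $S$. Its predictor $f_t$ and action $u_t\in\mathbb H$ are arbitrary functions of $H_{t-1}=(W,Z_1,\dots,Z_{t-1})$. These functions may depend on $P$, $\xi$ and $T$. Set
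$$A_t=\sum_{1\le r<t}u_r,\qquad\theta_t=\xi(S_t)+A_t,\qquad Z_t\mid(S,H_{t-1})\sim p_{\theta_t}.$$
We require $\xi(s)+A_t\in\Theta$ for every state $s$ and every history. Without feedback, this only says that $\xi$ takes values in $\Theta$.

With $\eta_t=\xi(S_{t+1})-\xi(S_t)$, the dynamics read
$$\theta_{t+1}=\theta_t+u_t+\eta_t.$$
This is the additive model in Example 1 of Zaichyk (2025), with the exogenous path hidden from the learner. Put $\kappa=T^{-1}\sum_t\mathbb E|u_t|$. When $|\cdot|$ is comparable to Fisher–Rao distance, $\mathbb EC_T/T$ is comparable to $\kappa+\mathbb ED$.

For $t\in\mathbb Z$, let $\mathcal F_t=\sigma(W,(S_r)_{r\le t},(Z_r)_{1\le r<t})$. The chain $S$ is Markov in this filtration, and $\theta_t,f_t,u_t$ are $\mathcal F_t$-measurable.

**Risks.** Define
$$\widehat R_T=\frac1T\sum_{t=1}^T\ell(f_t,Z_t),\quad R_T^{\rm traj}=\frac1T\sum_{t=1}^TR(\theta_t,f_t),\quad R_T^+=\frac1T\sum_{t=1}^TR(\theta_{t+1},f_t).$$
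The centered losses are martingale differences with variance at most $1/4$. Therefore
$$\big|\mathbb E(R_T^+-R_T^{\rm traj})\big|\le\mathbb E\Delta_T^{\rm rep}\le\frac1{2\sqrt T}+\mathbb E|R_T^+-R_T^{\rm traj}|.\tag{4}$$

## 4 Quantifying Anticipation

To first order, exogenous drift changes the risk by $\langle G_t,\eta_t\rangle$, where $G_t=G(\theta_t,f_t)$. A systematic change requires either a current or a conditional mean $\mathbb E[G_t\mid S_t]$ that varies across single transitions. This section bounds that variation.

### 4.1 Changing the Exogenous Path

**Lemma 3 (Path comparison).** Run the same learner along two deterministic state paths $(s_r)$ and $(s'_r)$. The two expectations of any $\mathbb H$-valued function of $H_{t-1}$ with norm at most one differ by at most
$$\Big(\sum_{1\le r<t}|\xi(s_r)-\xi(s'_r)|^2\Big)^{1/2}.$$

*Proof.* Write $d_r=|\xi(s_r)-\xi(s'_r)|$. At a common history, both runs have the same $A_r$. By Assumption 2, their conditional laws of $Z_r$ have Hellinger affinity at least $(1-d_r^2/8)_+$. Integrate out the observations from last to first. The affinity $\alpha$ of the two laws of $H_{t-1}$ then satisfies
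$$\alpha\ge\prod_r(1-d_r^2/8)_+\ge1-\sum_rd_r^2/8.$$
Their $L^1$ distance is at most $\sqrt{8(1-\alpha)}$. ∎

### 4.2 From Indistinguishability to Low Energy

Fix $x\in(0,1]$ and define $y\ge x$ by
$$y^2=x^2+\Sigma+\psi(x)/x.$$
Thus $xy^2$ is the expression minimized in Definition 1. Let $N$ be the largest power of two not exceeding $\max\{1,y^{-2}\}$.

**Proposition 1 (Energy of the learner's response).** Suppose Assumptions 1 and 2 hold. Let $\chi\in[-1,1]$ be $\mathcal F_{t-N}$-measurable, and define $U$ by $U(S_t)=\mathbb E[\chi G_t\mid S_t]$. Then $\mathcal E(U)\lesssim y^2$.

*Proof.* Since $\mathcal E(U)\le2$, we may assume $y\le1$. Then $1/2<Ny^2\le1$ and $N\le x^{-2}$.

*Freezing.* For a deterministic state path $\mathbf s$, let $\Gamma(\mathbf s)$ be the expectation of $\chi G_t$ when the system is run along $\mathbf s$. For $1\le k\le N$, put
$$\Gamma_0=\Gamma(S),\qquad\Gamma_k=\Gamma\big((S_{\min\{r,t-k\}})_{r\in\mathbb Z}\big).$$
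Then $|\Gamma_k|\le1$, and $\Gamma_k$ depends only on $(S_r)_{r\le t-k}$.

The true and frozen paths agree through time $t-N$, so $\chi$ is the same function of $H_{t-1}$ in both runs. At a common history, the two values of $G_t$ differ by at most $|\xi(S_t)-\xi(S_{t-k})|$. Together with Lemma 3, this gives
$$|\Gamma_0-\Gamma_k|^2\le4\min\Big\{1,\sum_{j=1}^k|\xi(S_{t-k+j})-\xi(S_{t-k})|^2\Big\}.$$
Now use stationarity, Lemma 2 and $\psi(x)+x\Sigma\le xy^2\le y^3$ to obtain
$$\mathbb E|\Gamma_0-\Gamma_k|^2\le40\,(ky^2)^{3/2}.\tag{5}$$

*Dyadic decomposition.* Define functions of the state by
$$g_0(S_t)=\mathbb E[\Gamma_0-\Gamma_1\mid S_t],\qquad g_N(S_{t-N})=\mathbb E[\Gamma_N\mid S_{t-N}],$$
and, for powers of two $1\le k<N$, by
$$g_k(S_{t-k})=\mathbb E[\Gamma_k-\Gamma_{2k}\mid S_{t-k}].$$
Given $S_{t-k}$, the earlier states are independent of $S_t$. Since $U(S_t)=\mathbb E[\Gamma_0\mid S_t]$, it follows that
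$$U=g_0+\sum_{k=1,2,4,\dots,N}P^{*k}g_k.$$
By (5), $\mathcal E(g_0)\le2\|g_0\|_2^2\lesssim y^3$. The other terms satisfy $\|g_k\|_\infty\le2$ and $\|g_k\|_2\lesssim(ky^2)^{3/4}$. For $k<N$ this follows from (5), and for $k=N$ from $Ny^2>1/2$.

*Smoothing.* Lemma 1, with $\Sigma\le y^2$ and $ky^2\le1$, gives
$$\mathcal E(P^{*k}g_k)\lesssim\frac{(ky^2)^{3/2}}k+(ky^2)^{3/4}\frac y{\sqrt k}\lesssim y^2(ky^2)^{1/4}.$$
Since $\sqrt{\mathcal E}$ is a seminorm,
$$\sqrt{\mathcal E(U)}\lesssim y^{3/2}+y\sum_{k=1,2,4,\dots,N}(ky^2)^{1/8}\lesssim y.\qquad∎$$

**Interpretation.** The learner may know many bits about $S_t$, and its predictor may change arbitrarily between rounds. Its mean response is nevertheless smooth along the chain, because the data barely reveal the most recent exogenous moves.

## 5 Theoretical Results

### 5.1 Drift–Irreversibility Bounds

**Theorem 1 (Reproducibility under hidden Markov drift).** Under Assumptions 1 and 2, every learner satisfies, for all $T\ge1$ and $x\in(0,1]$,
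$$\mathbb E|R_T^+-R_T^{\rm traj}|\lesssim\kappa+x^3+x\Sigma+\psi(x)+\frac x{\sqrt T}.\tag{6}$$
Consequently,
$$\mathbb E\Delta_T^{\rm rep}\lesssim T^{-1/2}+\kappa+\Psi(D,\Sigma).$$

*Proof.* Take $y$ and $N$ as in Section 4.2. Let
$$\omega(s,s')=(\xi(s')-\xi(s))\,\mathbf 1\{|\xi(s')-\xi(s)|\le x\},\qquad Y_t=\langle G_t,\omega(S_t,S_{t+1})\rangle.$$
The function $\omega$ is antisymmetric, and
$$\mathbb EY_t^2\le\int|\omega|^2dm=\mathbb E[D^2;D\le x]\le x^2\min\{1,y^2\}\le x^2/N.\tag{7}$$

*Linearization.* Pass from $\theta_t$ to $\theta_{t+1}$ through $\theta_t+\eta_t\in\Theta$. Use Assumption 2(2) for the first move when $|\eta_t|\le x$, and the Lipschitz bound on $R$ for the other moves. As $x\le1$,
$$|R(\theta_{t+1},f_t)-R(\theta_t,f_t)-Y_t|\le\tfrac12|u_t|+\min\{|\eta_t|,|\eta_t|^2/x\}.$$
The right side has time-averaged expectation $\kappa/2+\psi(x)$.

*Predictable part.* Put $\bar Y_t=\mathbb E[Y_t\mid\mathcal F_{t-N}]$, and apply Proposition 1 with $\chi=\operatorname{sign}\bar Y_t$. The Markov property and antisymmetry give
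$$\mathbb E|\bar Y_t|=\int\langle U(s),\omega(s,s')\rangle\,d\mu=-\tfrac12\int\langle U(s')-U(s),\omega\rangle\,dm+\int\beta\,\langle U(s),\omega\rangle\,dm.$$
By Cauchy–Schwarz, (1), (7) and $|U|\le1$,
$$\mathbb E|\bar Y_t|\le\big(\sqrt{\mathcal E(U)}+\sqrt\Sigma\big)\,xy\lesssim xy^2=x^3+x\Sigma+\psi(x).$$

*Fluctuation.* The variable $Y_t-\bar Y_t$ is $\mathcal F_{t+1}$-measurable and has mean zero given $\mathcal F_{t-N}$. Two such variables are orthogonal when their indices differ by more than $N$. By (7),
$$\mathbb E\Big(\sum_{t=1}^T(Y_t-\bar Y_t)\Big)^2\le(2N+1)\,T\,\frac{x^2}N\le3Tx^2.$$
These three estimates prove (6). Combine (6) with (4) and optimize over $x$. ∎

### 5.2 Sharpness of the Gap

Let $D$ be any random variable in $[0,1]$, and let $\Sigma,\kappa\in[0,1]$. Write $\mathcal P(D,\Sigma,\kappa)$ for the learner–environment systems satisfying Assumptions 1 and 2 whose exogenous step length is stochastically at most $D$, whose entropy production is at most $\Sigma$, and whose feedback rate is at most $\kappa$.

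**Theorem 2 (Sharpness for every step law).** For all $T\ge1$,
$$\sup_{\mathcal P(D,\Sigma,\kappa)}\mathbb E\Delta_T^{\rm rep}\asymp T^{-1/2}+\kappa+\Psi(D,\Sigma).$$
The lower bound holds with lazy chains in one fixed two-dimensional family, on which $|\cdot|$ is comparable to Fisher–Rao distance.

*Proof.* The upper bound follows from Theorem 1 and the monotonicity of $\Psi$. The lower bound is proved in Appendix A.2. ∎

**Corollary 1 (Sharp speed limits).** Replace the step-law constraint by $\|D\|_{L^p}\le\delta$, where $0<\delta\le1$. The worst expected gap has order
$$T^{-1/2}+\kappa+\begin{cases}\delta\,\Sigma^{1-1/p}+\delta^{3p/(p+2)},&1\le p\le2,\\[2pt]\delta\sqrt\Sigma+\delta^{3/2},&2\le p\le\infty.\end{cases}$$

*Proof.* Suppose $p\le2$, and set $x=\min\{\delta^{p/(p+2)},\delta\Sigma^{-1/p}\}\in[\delta,1]$. Then
$$\psi(x)\le\delta^px^{1-p}=\max\{x^3,x\Sigma\}=\max\{\delta^{3p/(p+2)},\delta\Sigma^{1-1/p}\},$$
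so Theorem 1 gives the upper bound.

For the lower bound, let $D=x$ with probability $(\delta/x)^p$ and $D=0$ otherwise. For $v\le x$ we have $\psi(v)=\delta^px^{1-p}$. For $v\ge x$, the sum $v^3+v\Sigma$ is at least this large. Hence $\Psi\ge\delta^px^{1-p}$, and Theorem 2 applies.

For $p\ge2$, use the upper bound for $p=2$. For the lower bound take $D\equiv\delta$. Then $\psi(v)=\min\{\delta,\delta^2/v\}$, so $\Psi\ge\max\{\delta^{3/2},\delta\sqrt\Sigma\}$. ∎

**Interpretation.** A path-length budget can be spent on rare, visible jumps, which is why $p=1$ retains the linear rate. Any higher moment improves the exponent for reversible drift. The worst case there is attained by an ordinary learner: majority vote over a sliding window, whose score is systematically optimistic.

### 5.3 Equilibrium and Classical Limits

| Source of motion | Worst-case drift contribution |
|---|---|
| None | $0$ |
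| Feedback at rate $\kappa$ | $\kappa$ |
| Exogenous, mean step $\delta$ | $\delta$ |
| Exogenous, RMS step $\delta$, $\Sigma\ge\delta$ | $\delta\sqrt\Sigma$ |
| Exogenous, RMS step $\delta$, $\Sigma\le\delta$ | $\delta^{3/2}$ |

The first three rows agree with the $C_T/T$ bound. The last two depend on cancellation between rounds. In the reversible construction of Appendix A.2 with $D\equiv\delta$, the absolute one-step risk changes still have mean of order $\delta$. Bounding the gap by their average, the penalty $V_T$ of Zaichyk (2025), therefore cannot give these rates.

Assumption 1 cannot be dropped. Deterministic alternation with a random phase is reversible, yet it produces a gap of order $\delta$ (Appendix A.3).

### 5.4 Practical implications

Take $\kappa=\Sigma=0$ and root-mean-square step $\delta\le1$. With $x=\sqrt\delta$, (6) becomes
$$\sqrt T\,\mathbb E|R_T^+-R_T^{\rm traj}|\lesssim\sqrt{T\delta^3}+\sqrt\delta.$$
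Whenever $\delta=o(T^{-1/3})$, any limit law for $\sqrt T(\widehat R_T-R_T^{\rm traj})$ therefore also holds with $R_T^+$ as the target. For steps of comparable size, this allows a total Fisher–Rao length of $o(T^{2/3})$, where the linear bound allows $o(T^{1/2})$. At $\delta\asymp T^{-1/3}$, the sliding-window construction has bias of order $T^{-1/2}$, so the threshold is sharp.

The theorem also constrains models of the environment. Suppose a system without feedback has expected gap $g$ exceeding a large multiple of $T^{-1/2}+\delta^{3/2}$. Then every hidden Markov representation of its drift that satisfies Assumption 1 has $\Sigma\gtrsim(g/\delta)^2$.

## 6 Discussion and Outlook

Fisher–Rao speed limits how much a predictor's risk can change in one step. Whether those changes accumulate depends on whether the learner can predict their signs. For stationary Markov drift, Corollary 1 prices three ways of doing so: causing the motion, following a current, and anticipating relaxation. Larger state spaces and more elaborate learners do not increase the order.

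The results assume bounded loss, a stationary hidden chain and additive feedback. Exogenous trends independent of $S$ are covered by including them in $W$ and $u_t$, at linear cost. Actions that change the kernel $P$ itself are not covered, since Lemma 1 uses powers of a fixed operator. That case, and the sharp constant in front of $\delta^{3/2}$, remain open.

## Appendix A Proofs

### A.1 Proof of Lemma 2 (Displacement)

Put $\epsilon=k^{-1/2}\ge x$. In this proof $\omega(s,s')$ denotes $\xi(s')-\xi(s)$ when its norm is at most $\epsilon$, and zero otherwise. Let $w^2=\mathbb E[D^2;D\le\epsilon]$ and $\omega_i=\omega(S_i,S_{i+1})$. Define
$$b(s)=\int\omega(s,s')P(s,ds'),\qquad b^*(s)=\int\omega(s,s')P^*(s,ds').$$
The variables $M_i=\omega_i-b(S_i)$ are forward martingale differences. The variables $M_i^*=-\omega_i-b^*(S_{i+1})$ are backward martingale differences. Each of $M_i$, $M_i^*$ and $b^*(S_i)$ has $L^2$ norm at most $w$.

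Summing $2\omega_i=M_i-M_i^*+b(S_i)-b^*(S_{i+1})$ gives
$$\sum_{i=0}^{j-1}\omega_i=L_j+\frac12\sum_{i=0}^{j-1}(b-b^*)(S_i),\qquad L_j=\frac12\Big(\sum_{i=0}^{j-1}(M_i-M_i^*)+b^*(S_0)-b^*(S_j)\Big).$$
Orthogonality within each martingale family gives $\|L_j\|_2\le(\sqrt j+1)w\le2\sqrt k\,w$ for $j\le k$.

The remaining sum has norm at most $B=\frac12\sum_{i=0}^{k-1}|b-b^*|(S_i)$. We have $\mu-\mu^*=2\beta m$, and $|\beta|v\le x\beta^2+\min\{v,v^2/x\}$ for all $v\ge0$. Hence, by (1),
$$\mathbb EB\le k\int|\beta||\omega|\,dm\le k\big(x\Sigma+\psi(x)\big).$$

If none of the first $k$ steps exceeds $\epsilon$, then $X_j\le|L_j|+B$. Using $\min\{1,2kB^2\}\le\sqrt{2k}\,B$, we obtain
$$\mathbb E\min\Big\{1,\sum_{j=1}^kX_j^2\Big\}\le k\Pr(D>\epsilon)+8k^2w^2+\sqrt{2k}\,\mathbb EB.$$
The first two terms total at most $8k^{3/2}\psi(\epsilon)\le8k^{3/2}\psi(x)$. Since $8+\sqrt2<10$, the lemma follows. ∎

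### A.2 Proof of Theorem 2 (Sharpness for every step law)

**Model.** Let $\Theta$ be the closed unit disc in $\mathbb R^2=\mathbb C$. Under $p_\theta$, the observation $Z=(Z^1,Z^2)$ consists of independent signs with $\mathbb EZ=\theta/2$. For $f\in[-1,1]^2$, set
$$\ell(f,z)=\tfrac12-\tfrac14\langle f,z\rangle,\qquad\text{so that}\qquad R(\theta,f)=\tfrac12-\tfrac18\langle f,\theta\rangle.$$
The Fisher information lies between $I/4$ and $I/3$, so Assumption 2 holds with $G=-f/8$. By (4),
$$\mathbb E\Delta_T^{\rm rep}\ge\frac1T\sum_{t=1}^T\rho_t,\qquad\rho_t=-\tfrac18\mathbb E\langle f_t,\theta_{t+1}-\theta_t\rangle.$$
It suffices to attain each term of the rate in a separate system.

**Sampling and feedback.** These two constructions follow Zaichyk (2025). Take $\xi\equiv0$ and write $e_1=(1,0)$. With $u_t=0$ and $f_t=e_1$, Khintchine's inequality gives $\mathbb E\Delta_T^{\rm rep}\gtrsim T^{-1/2}$. With $u_t=(-1)^{t-1}\kappa e_1$ and $f_t=(-1)^te_1$, we get $\rho_t=\kappa/8$.

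**Choice of scale.** From now on $u_t=0$. If $D=0$ almost surely, then $\Psi=0$. Otherwise, continuity gives $x\in(0,1]$ with
$$\psi(x)=x^3+x\Sigma.$$
Then $\Psi\le2\psi(x)\le4x$. If $T\le10x^{-2}$, the sampling term is already $\gtrsim\Psi$. We may thus assume $T>10x^{-2}$, and we seek a gap $\gtrsim\psi(x)$.

**Case $\Sigma\ge x^2$: a current.** Here $\psi(x)\le2x\Sigma$. Let $S$ be a random walk on the circle with uniform marginal, and let $\xi(s)=e^{is}$. Its step $\zeta$ is zero with probability $1/2$. Otherwise, draw a fresh copy of $D$ and take $\zeta=\pm D$ with probabilities $(1\pm\phi)/2$, where $\phi=\frac12\min\{1,D/x\}$.

The step length is stochastically at most $D$. The entropy production is
$$\tfrac12\mathbb E\Big[\phi\log\frac{1+\phi}{1-\phi}\Big]\le\tfrac43\mathbb E\phi^2\le\frac{\psi(x)}{3x}\le\Sigma.$$
Use $f_1=0$ and $f_t=-iZ_{t-1}$ for $t\ge2$. With $\lambda=\mathbb Ee^{i\zeta}$, we have for $t\ge2$
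$$\rho_t=\tfrac1{16}\operatorname{Im}(\lambda^2-\lambda)=\tfrac1{32}\,\mathbb E[\phi\sin D]\,\mathbb E[\cos D]\ge\frac{\psi(x)}{256}.$$
The last step uses $\sin D\ge D/2$, $\cos D\ge1/2$ and $\mathbb E[\phi D]=\psi(x)/2$.

**Case $\Sigma<x^2$: relaxation.** Here $\psi(x)\le2x^3$. Let $S_t=(a,\vartheta_t)$, where the amplitude $a\in[x,1]$ is constant in time. The angle $\vartheta_t$ is an independent symmetric random walk on the circle, with uniform marginal and step $\zeta$. Set $\theta_t=\frac12a\cos(\vartheta_t)\,e_1$. This chain is reversible.

Fix a small absolute constant $\tau\in(0,1/2]$, and distinguish two subcases.

- **(a)** Suppose $\mathbb E[D^2/x;D\le x]\ge\psi(x)/2$. Take $a=x$. With probability $\tau$, let $\zeta=\pm(D/x)\mathbf 1\{D\le x\}$, using a fair sign and a fresh copy of $D$. Otherwise let $\zeta=0$. Then $\tau\psi(x)/(2x)\le\mathbb E\zeta^2\le2\tau x^2$.
- **(b)** Otherwise $\mathbb E[D;D>x]>\psi(x)/2$. Let $r=\Pr(D>x)\le2x^2$, and draw $a$ from the law of $D$ given $D>x$. Let $\zeta$ be a half-turn with probability $\tau r$, and zero otherwise.

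In both subcases the chain is lazy, and its step length is stochastically at most $D$. Put $\gamma=1-\mathbb E\cos\zeta$. In (a) we have $\gamma\ge\mathbb E\zeta^2/3$, and in (b) we have $\gamma=2\tau r$. Also $\mathbb E[\theta_{t+1}-\theta_t\mid\mathcal F_t]=-\gamma\theta_t$. Hence
$$\gamma\,\mathbb Ea\ge\frac{\tau\psi(x)}6,\qquad\rho_t=\frac\gamma8\,\mathbb E\langle f_t,\theta_t\rangle.\tag{8}$$

*The learner.* Let $n$ be the least odd integer at least $x^{-2}$, so that $n\le3x^{-2}<T/2$. Use $f_t=0$ for $t\le n$, and afterwards
$$f_t=\operatorname{sign}\Big(\sum_{j=1}^nZ^1_{t-j}\Big)e_1.$$
Let $h_n(v)$ be the expected majority of $n$ independent signs with mean $v$. It is odd and increasing, with
$$h_n'(v)=n\binom{n-1}{(n-1)/2}\Big(\frac{1-v^2}4\Big)^{(n-1)/2}.$$
On $[0,x/8]$ this derivative is at least an absolute multiple of $\sqrt n$. So $h_n(x/8)\ge c_0$ for an absolute $c_0>0$. Since $|\cos\vartheta_t|\ge1/2$ with probability $2/3$,
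$$\mathbb E\big[\theta_t^1\,h_n(\theta_t^1/2)\mid a\big]\ge c_0a/6.$$

*Motion within the window.* Apply Lemma 3 to the path that replaces $S_{t-n},\dots,S_{t-1}$ by $S_t$. For $t>n$ this gives
$$\big|\mathbb E[f_t^1\mid S]-h_n(\theta_t^1/2)\big|\le2J,\qquad J^2=\min\Big\{1,\sum_{j=1}^n|\theta_{t-j}-\theta_t|^2\Big\}.$$
In (a), $\mathbb E[J^2\mid a]\le n^2x^2\,\mathbb E\zeta^2/4\le6\tau$. In (b), a union bound gives $\mathbb E[J^2\mid a]\le n\tau r\le6\tau$. As $|\theta_t|\le a/2$,
$$\mathbb E\langle f_t,\theta_t\rangle\ge\big(c_0/6-\sqrt{6\tau}\big)\,\mathbb Ea.$$
Choose $\tau$ with $\sqrt{6\tau}\le c_0/12$. By (8), $\rho_t\gtrsim\psi(x)$ for all $t>n$, which is more than half of the rounds. In the other rounds $\rho_t=0$. ∎

### A.3 Necessity of Assumption 1

In the same family, let $S_t=(-1)^tS_0$ for a fair sign $S_0$, and let $\theta_t=\frac12\delta S_te_1$. Then $D=\delta$ and $\Sigma=0$, but $P$ has eigenvalue $-1$.

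Let $n$ be the least odd integer at least $\delta^{-2}$. Use $f_t=0$ for $t\le n$, and $f_t=\operatorname{sign}\big(\sum_{j=1}^n(-1)^jZ^1_{t-j}\big)e_1$ afterwards. For $t>n$,
$$\rho_t=\tfrac18\,\delta\,h_n(\delta/4)\ge c_0\delta/8.$$
The expected gap is therefore at least $c_0\delta/16$ for all $T\ge2n$. ∎
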